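# Saddle points of the infeasibility measure in stochastic SQP methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without a constraint qualification, stochastic sequential quadratic programming (SQP) methods are only known to approach stationary points of the constraint violation. We ask whether the limit can be a saddle point of the violation. Classical avoidance theorems do not apply, because the noise is tangent to its level sets. The answer depends on how the two components of the Byrd–Omojokun step are scaled. With one stepsize, a nondegenerate saddle can attract an open set of starting points with probability close to one, even under isotropic Gaussian noise, and a series in the stepsizes decides exactly when. With two stepsizes and noise of full support, saddles that satisfy a sharp index condition are almost surely avoided. For generic constraints and Cauchy normal steps, a bounded run then either becomes feasible or converges to a strict local minimizer of the violation. We also extend the $\mathcal O(\epsilon_c^{-1})$ and $\mathcal O(\epsilon_L^{-4})$ complexity bounds from LICQ along the iterates to a strict saddle condition. Finally, we show that with bounded noise the two-stepsize method can be captured as well.

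## 1. Introduction

We study stochastic SQP methods for the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0,\tag{1.1}$$

where $c:\mathbb R^n\to\mathbb R^m$ and its Jacobian $J$ can be evaluated exactly, while $f$ is accessed through unbiased gradient estimates.

When $J$ may lose rank, the Byrd–Omojokun decomposition [11] splits the step into a normal component, which reduces the linearized violation, and a tangential component in the null space of $J$. There are two ways of using it in the stochastic setting. Berahas, Curtis, O'Neill and Robinson [3] multiply both components by one small stepsize. O'Neill and Tang [13], building on [12], apply the small stepsize to the tangential component only. They prove that $\|J^Tc\|\le\epsilon_c$ is reached in expectation within $\mathcal O(\epsilon_c^{-2})$ iterations with no constraint qualification.

Both analyses allow convergence to an *infeasible stationary point*, where $J^Tc=0$ and $c\ne0$. Such a point is commonly treated as a certificate of local infeasibility [5]. This is justified at a local minimizer of $\|c\|$, but not at a saddle. Consider

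$$\min_{\xi\in\mathbb R^2}\ \tfrac12(\xi_1+1)^2\quad\text{s.t.}\quad 1+\tfrac12(\xi_1^2-\xi_2^2)=0.\tag{1.2}$$

The solutions are $(-1,\pm\sqrt3)$, and the linear independence constraint qualification (LICQ) fails only at the origin, a nondegenerate saddle of $|c|$. Can a stochastic SQP method converge there?

Unconstrained theory suggests that it cannot. Gradient descent avoids strict saddles from almost every starting point [10], and stochastic gradient methods avoid them under suitable noise [4, 9, 14]; see [7, 16] for recent extensions. Second-order guarantees for stochastic SQP [8] concern saddles of the *objective* under LICQ. None of these results covers our question. The step that reduces $\|c\|$ is noiseless, and the noisy step leaves $c$ unchanged to first order. Moreover, the tangential drift is discontinuous at the saddle and does not vanish as the saddle is approached.

Robust failures of methods based on linearized constraints were found by Wächter and Biegler [17] and by Byrd, Marazzi and Nocedal [6]. Those failures are deterministic, and arise from steplengths that collapse at nonstationary points. The failures below occur with noise and with nonsummable stepsizes.

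### 1.1. Contributions

The second stepsize was introduced in [12, 13] to improve a rate. We show that it also changes which points can be limits.

- **Escape with two stepsizes.** Under noise of full support, the algorithm of [13] with exact tangential solves almost surely does not converge to an *exposed* saddle of analytic constraints (Theorem 3.5). Roughly, these are the saddles whose index on $\operatorname{Null}(J)$ is at least the corank of $J$, and this threshold cannot be lowered. For generic constraints and Cauchy steps, every saddle is exposed (Corollary 3.7).
- **Complexity without LICQ along the iterates.** Under a strict saddle condition, the same algorithm reaches $\|c\|\le\epsilon_c$ and a Lagrangian gradient below $\epsilon_L$ in $\mathcal O(\epsilon_c^{-1}+\epsilon_L^{-4})$ iterations, with any fixed probability (Theorem 3.8). This holds even if it starts at a point where $J=0$.
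- **Bounded noise is not enough.** Under small bounded noise, isotropic or not, it can converge to a nondegenerate saddle from an open set (Theorem 3.9).
- **Capture with one stepsize.** At an open class of saddles, including that of (1.2), stepsizes $a_k$ permit capture exactly when $\sum_k a_k^2\exp(2\mu\sum_{j<k}a_j)<\infty$, for an explicit $\mu$ (Theorems 4.2 and 4.3). The adaptive algorithm of [3] is captured too (Remark 4.5).

To our knowledge, these are the first results that distinguish saddles from minimizers of the violation for stochastic SQP. Table 1 shows what they say about nondegenerate saddles of one constraint.

| Stepsizes | Noise | Convergence to the saddle |
|---|---|---|
| Two, $\beta_k\to0$, $\sum\beta_k=\infty$ | full support | probability $0$ from every start |
| Two, $\beta_k\to0$ slowly | small and bounded | can be certain on an open set |
| One, $a/(k+k_0)$, $2\mu a<1$ † | arbitrary | probability $1-\mathcal O(1/k_0)$ on an open set |
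| One, $a/(k+k_0)$, $2\mu a\ge1$ † | nondegenerate | probability $0$ from every start |

*Table 1. Behavior at a nondegenerate saddle of $|c|$. All noise has bounded fourth moments. †: for the saddles defined in Section 4.*

### 1.2. Organization

Section 2 gives the assumptions and the algorithm. Section 3 analyzes the two-stepsize method in three cases. Section 4 treats the single-stepsize method, and Section 5 concludes.

### 1.3. Notation

Norms are Euclidean. We write $\psi=\frac12\|c\|^2$ and $G=\nabla\psi=J^Tc$. A subscript $k$ denotes evaluation at $x_k$. The columns of $Z_k$ are an orthonormal basis of $\operatorname{Null}(J_k)$, and $P_k=Z_kZ_k^T$. Thus $\|P_k\nabla f_k\|=\min_y\|\nabla f_k+J_k^Ty\|$. The symbols $\mathbb E_k$ and $\mathbb P_k$ condition on the history before the $k$th gradient estimate is drawn. Unsubscripted $C$ and $\kappa$ are positive constants that may change between lines, and $\asymp$ means equality up to such factors.

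## 2. Problem Statement and Algorithm Description

**Assumption 2.1.** We have $1\le m<n$, $f\in C^1$ and $c\in C^2$. The functions $f,\nabla f,c,J$ are bounded on $\mathbb R^n$, and $\nabla f$ and $J$ are Lipschitz continuous.

Then $G$ is Lipschitz continuous, say with constant $L_\psi$. Polynomial examples are understood to be modified outside a large ball so that the assumption holds.

### 2.1. Step computation and algorithm

The normal component $v_k\in\operatorname{Range}(J_k^T)$ approximately minimizes $\|c_k+J_kv\|$ subject to $\|v\|\le\omega\|G_k\|$. We require, for some $\kappa_v\in(0,\omega]$,

$$\|v_k\|\le\omega\|G_k\|,\qquad \|c_k\|\big(\|c_k\|-\|c_k+J_kv_k\|\big)\ge\kappa_v\|G_k\|^2.\tag{2.1}$$

Any step that achieves a fixed fraction of the Cauchy decrease satisfies (2.1) [13, Lemma 3.2]. The Cauchy step itself is a multiple of $G_k$. Since $c_k^T(c_k+J_kv_k)\le\|c_k\|\|c_k+J_kv_k\|$, we obtain

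$$G_k^Tv_k\le-\kappa_v\|G_k\|^2.\tag{2.2}$$

Given a gradient estimate $g_k$, the tangential component minimizes $(g_k+H_kv_k)^Tu+\frac12u^TH_ku$ over $\operatorname{Null}(J_k)$:

$$u_k=-Z_k(Z_k^TH_kZ_k)^{-1}Z_k^T(g_k+H_kv_k).\tag{2.3}$$

**Assumption 2.2.** The step $v_k$ and the symmetric matrix $H_k$ are chosen before $g_k$ is drawn. Moreover, $\|H_k\|\le\kappa_H$ and $Z_k^TH_kZ_k\succeq\zeta I$ with $\zeta>0$.

**Assumption 2.3.** The noise $e_k=g_k-\nabla f_k$ satisfies $\mathbb E_ke_k=0$ and $\mathbb E_k\|e_k\|^4\le M^2$.

Assumptions 2.1–2.3 hold throughout. They give $\mathbb E_k\|u_k\|^4\le C$. The next assumption is used only where stated.

**Assumption 2.4 (full support).** For every $t>0$ there is $\pi(t)>0$ such that $\mathbb P_k(\|g_k-\bar g\|\le1)\ge\pi(t)$ for all $k$ and all $\bar g$ determined by the history with $\|\bar g\|\le t$.

This holds for the Gaussian noise used in the experiments of [13]. It can always be enforced by adding an independent Gaussian vector to $g_k$.

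**Algorithm 2.1** (the framework of [13]). Given $x_0$, for $k=0,1,\dots$:

1. Compute $v_k$ satisfying (2.1).
2. Draw $g_k$ and compute $u_k$ by (2.3).
3. Set $x_{k+1}=x_k+\alpha_k(v_k+\beta_ku_k)$.

The sequence $\{\beta_k\}$ is deterministic, while $\alpha_k$ may depend on $g_k$.

## 3. Convergence Analysis

In this section we use the two-stepsize rule. For fixed $\nu>0$ and $\theta\ge0$,

$$\alpha_k\in[\nu,\nu+\theta\beta_k],\qquad \tfrac12\beta_k\le\beta_{k+1}\le\beta_k,\qquad \nu+\theta\beta_0\le\bar\alpha:=\min\Big\{1,\frac{\kappa_v}{2L_\psi\omega^2}\Big\}.\tag{3.1}$$

Since $G_k^Tu_k=0$, the descent lemma and (2.2) give

$$\psi_{k+1}\le\psi_k-\kappa_0\|G_k\|^2+L_\psi\beta_k^2\|u_k\|^2,\qquad\kappa_0:=\nu\kappa_v/2.\tag{3.2}$$

### 3.1. Exposed saddles and preliminary results

Let $x_*$ be an infeasible stationary point. Put $B=\nabla^2\psi(x_*)$ and $N=\operatorname{Null}(J(x_*))$, and let $Z$ be an orthonormal basis matrix of $N$. The corank $r=m-\operatorname{rank}J(x_*)$ is at least one, and $\dim N=n-m+r$. Let $\Pi$ be the orthogonal projector onto the span of the eigenvectors of $B$ with negative eigenvalues.

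**Definition 3.1.** The point $x_*$ is an *exposed saddle* if $\operatorname{rank}(BZ)>r$ and one of the following holds:

- (a) $Z^TBZ$ has at least $r$ negative eigenvalues;
- (b) every $v_k$ is a multiple of $G_k$, and $\operatorname{rank}(\Pi Z)\ge r$.

The condition on $BZ$ is automatic when $B$ is nonsingular. For $m=1$, every strict saddle whose Hessian has rank at least two is exposed. The comparison of index with corank in (a) also appears in second-order open mapping theorems [2, Chapter 20].

At a given iterate, $\operatorname{Null}(J_k)$ may contain no direction of escape. The idea of the proof is that one long tangential step then rotates the null space so that the next one does. We first construct an instability certificate, in the manner of Chetaev.

Let $\mathcal T$ be the compact set of $(n-m)$-dimensional subspaces of $N$. Call $(y,d)$ *admissible* if $d=\alpha v$, where $\alpha\in[\nu,\bar\alpha]$, $\|v\|\le\omega\|y\|$ and $y^Tv\le-\kappa_v\|y\|^2$. In case (b), we also require $v$ to be a multiple of $y$.

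**Lemma 3.2.** At an exposed saddle there are $\kappa_1>0$ and a quadratic form $W$ with the following properties.

1. Every $T\in\mathcal T$ contains a unit vector $z$ with $\|Bz\|\ge2\kappa_1$.
2. Let $z\in N$ be a unit vector with $\|Bz\|\ge\kappa_1$, and let $T\in\mathcal T$ be orthogonal to $Bz$. Then $W(Bz)>0$, or $W(Bz')>0$ for some $z'\in T$.
3. If $(y,d)$ is admissible, $y\ne0$ and $W(y)\ge0$, then $W(y+Bd)>W(y)$.

*Proof.* We have $\dim(N\cap\ker B)=n-m+r-\operatorname{rank}(BZ)<n-m$, so property 1 follows by compactness.

*Case (a).* Let $\Pi_0$ be the orthogonal projector onto $\ker B$, let $B^+$ be the pseudoinverse of $B$, and set

$$W(y)=-y^TB^+y-\Lambda\|\Pi_0y\|^2+\varepsilon\|y\|^2,\qquad\varepsilon=\nu\kappa_v/2.$$

For an admissible pair, (3.1) gives $-2y^Td-d^TBd\ge\nu\kappa_v\|y\|^2$. Hence

$$W(y+Bd)-W(y)\ge-2y^T(I-\Pi_0)d-d^TBd-\varepsilon\|y\|^2\ge\varepsilon\|y\|^2-2\omega\|\Pi_0y\|\|y\|.$$

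If $W(y)\ge0$, then $\Lambda\|\Pi_0y\|^2\le(\|B^+\|+\varepsilon)\|y\|^2$. So property 3 holds for large $\Lambda$.

Next, $W(Bz)=-z^TBz+\varepsilon\|Bz\|^2$, which proves property 2 when $z^TBz\le0$. Otherwise $z\notin T$. Then $T+\mathbb Rz$ has dimension $n-m+1$, so it meets an $r$-dimensional subspace of $N$ on which $B$ is negative definite. Let $z'+tz$, with $z'\in T$, be a nonzero vector of the intersection. Since $T\perp Bz$, we have $0>z'^TBz'+t^2z^TBz$. Thus $W(Bz')>0$.

*Case (b).* Set $W(y)=\|\Pi y\|^2-\varepsilon\|(I-\Pi)y\|^2$. Here $y+Bd=(I-aB)y$ with $0<a\le1/(2L_\psi)$. This map strictly expands the range of $\Pi$ and does not expand its orthogonal complement. So property 3 holds for every $\varepsilon>0$.

Take $(z,T)$ as in property 2. If $\Pi z=0$, then $Bz\neq0$ forces $z^TBz>0$, and again $\dim(T+\mathbb Rz)=n-m+1$. Since $\operatorname{rank}(\Pi Z)\ge r$, it follows that $\Pi T\ne\{0\}$. Therefore $\max\{\|\Pi Bz\|,\|\Pi B|_T\|\}>0$ for every such pair. These pairs form a compact set, so property 2 holds for small $\varepsilon$. ∎

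Let $\mathcal B_\delta$ be the open ball of radius $\delta$ about $x_*$, and let $\varepsilon(\delta)=\sup_{\mathcal B_\delta}\|\nabla^2\psi-B\|$.

**Lemma 3.3.** There are $\kappa_2,\kappa_3,C_1>0$ such that the following hold for all small $\delta$ and all $x,x'\in\mathcal B_\delta$.

1. $\operatorname{Null}(J(x))$ contains a unit vector $z$ with $\|Bz\|\ge\kappa_1$.
2. For any such $z$, suppose that $\|sG(x')-Bz\|\le\kappa_2$ for some $s\in\mathbb R$. Then $W(Bz)\ge\kappa_2$, or $W(Bz')\ge\kappa_2$ for some unit vector $z'\in\operatorname{Null}(J(x'))$.
3. If $x_k,x_{k+1}\in\mathcal B_\delta$ and $W(G_k)\ge0$, then

$$W(G_{k+1})\ge W(G_k)+2\kappa_3\|G_k\|^2-C_1\beta_k^2\|u_k\|^2.\tag{3.3}$$

*Proof.* Each $\operatorname{Null}(J(x))$ is orthogonal to $G(x)$ and contains an $(n-m)$-dimensional subspace. Limits of such subspaces as $x\to x_*$ belong to $\mathcal T$. A sequence of counterexamples to 1 or 2 with $\delta,\kappa_2\to0$ would therefore have a limit that contradicts Lemma 3.2.

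By homogeneity and compactness, there is $\kappa_3>0$ such that $W(y+Bd)\ge W(y)+4\kappa_3\|y\|^2$ for admissible pairs with $W(y)\ge0$. The pair $(G_k,\alpha_kv_k)$ is admissible, and

$$G_{k+1}=G_k+\alpha_kBv_k+b,\qquad\|b\|\le\varepsilon(\delta)\omega\|G_k\|+L_\psi\beta_k\|u_k\|.$$

The term $b$ changes $W$ by at most $C(\|G_k\|\|b\|+\|b\|^2)$. Young's inequality gives (3.3) for small $\delta$. ∎

The next result is the main tool of this section. Its probability bound does not deteriorate as $\beta_k\to0$.

**Proposition 3.4.** Let Assumption 2.4 hold and let $x_*$ be an exposed saddle. There are $\delta,\delta_1>0$ such that, for every $R\ge1$, there are $p,\bar\beta,C>0$ with the following property. Suppose that $\beta_k\le\bar\beta$, $x_k\in\mathcal B_{\delta/2}$ and $\|G_k\|\le R\beta_k$. Then, with conditional probability at least $p$, there is $1\le j\le C\log(1/\beta_k)$ such that

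$$\|G_{k+j}\|\ge\delta_1\qquad\text{and}\qquad\|G_i\|>R\beta_k\quad\text{for }k<i\le k+j.$$

*Proof.* Choose $\kappa_4\le\min\{\kappa_2,\kappa_1/2\}$ so small that $\|z\|=1$, $W(Bz)\ge\kappa_2$ and $\|y-Bz\|\le\kappa_4$ imply $W(y)\ge\kappa_2/2$. Fix $\delta$ as in Lemma 3.3 with $\varepsilon(\delta)\le\kappa_4/2$. Put

$$\beta=\beta_k,\qquad\bar w=\max_{\|y\|=1}|W(y)|,\qquad\lambda=1+\kappa_3/\bar w.$$

By Markov's inequality and a union bound, there is $C_0$ such that, for every $l$,

$$\mathbb P_l\big(\|u_{l+i}\|^2\le C_0\lambda^i\text{ for all }i\ge0\big)\ge\tfrac12.\tag{3.4}$$

Fix $R_*>\bar w\max\{R^2,C_0C_1/\kappa_3\}$.

*Step 1: at most two long steps give $W\ge R_*\beta^2$.* Take $z$ from Lemma 3.3(1) at $x_k$, and let $t>0$. By (2.3), the estimate $g_k=-H_k(tz+v_k)$ would produce $u_k=tz$. By Assumption 2.4, the event $\|u_k-tz\|\le1/\zeta$ therefore has probability bounded below in terms of $t$. On this event,

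$$x_{k+1}-x_k=\alpha_k\beta t\,\big(z+\mathcal O(R/t)\big).$$

Take $t$ large in terms of $R$, and then $\bar\beta$ so small that this step is shorter than $\delta/8$. We obtain

$$\Big\|\frac{G_{k+1}}{\alpha_k\beta t}-Bz\Big\|\le\varepsilon(\delta)+\mathcal O(R/t)\le\kappa_4.\tag{3.5}$$

In particular, $\|G_{k+1}\|\ge\nu\beta t\kappa_1/2>R\beta$ for large $t$. If $W(Bz)\ge\kappa_2$, then also $W(G_{k+1})\ge(\nu\beta t)^2\kappa_2/2\ge R_*\beta^2$ for large $t$.

Otherwise, (3.5) and Lemma 3.3(2) provide a unit vector $z'\in\operatorname{Null}(J_{k+1})$ with $W(Bz')\ge\kappa_2$. Moreover, $\|G_{k+1}\|\le R'\beta_{k+1}$ with $R'=2t(L_\psi+\kappa_4)$. Repeat the argument at iteration $k+1$ with $z'$, $R'$ and a larger $t'$, decreasing $\bar\beta$ if necessary.

In both cases, with probability at least some $2p>0$, we reach $l\in\{k+1,k+2\}$ with $x_l\in\mathcal B_{3\delta/4}$ and $W(G_l)\ge R_*\beta^2$.

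*Step 2: geometric growth.* Work on the event in (3.4), and write $W_i=W(G_{l+i})$. We claim that, as long as $\|G_l\|,\dots,\|G_{l+i}\|<\delta_1$,

$$x_{l+i+1}\in\mathcal B_\delta,\qquad W_{i+1}\ge W_i+\kappa_3\|G_{l+i}\|^2\ge\lambda W_i.\tag{3.6}$$

Assume (3.6) for all indices below $i$. For $s\le i$ we then have $\|G_{l+s}\|^2\ge W_s/\bar w\ge R_*\beta^2\lambda^s/\bar w$. The choice of $R_*$ gives

$$\|G_{l+s}\|>R\beta,\qquad C_1\beta^2\|u_{l+s}\|^2\le\kappa_3\|G_{l+s}\|^2.$$

So step $l+s$ has length at most $(\omega+\sqrt{\kappa_3/C_1})\|G_{l+s}\|$. For $s<i$ we also have

$$\kappa_3\|G_{l+s}\|^2\le W_{s+1}\le\lambda^{s+1-i}W_i\le\lambda^{s+1-i}\bar w\delta_1^2.$$

Summing a geometric series gives $\|x_{l+i+1}-x_l\|\le C_2\delta_1$, with $C_2$ independent of $R$. Choose $\delta_1=\delta/(4C_2)$. Then $x_{l+i+1}\in\mathcal B_\delta$, and (3.3) completes the induction.

Since $W_i\ge R_*\beta^2\lambda^i$, the norm $\|G_{l+i}\|$ reaches $\delta_1$ within $\mathcal O(\log(1/\beta))$ iterations. ∎

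### 3.2. Case I: Full support and diminishing $\beta_k$

We use the Łojasiewicz inequality: for some $q\in(0,\frac12]$ and all $x$ near $x_*$,

$$|\psi(x)-\psi(x_*)|^{1-q}\le C\|G(x)\|.\tag{3.7}$$

It holds whenever $c$ is real analytic near $x_*$ (see [1]), and it holds with $q=\frac12$ when $B$ is nonsingular.

**Theorem 3.5.** Let Assumption 2.4 and (3.1) hold, with $\beta_k\to0$ and $\sum\beta_k=\infty$. For every $x_0$, almost surely, $\{x_k\}$ does not converge to any exposed saddle at which (3.7) holds.

*Proof.* About each such saddle, choose an open ball $\mathcal V\subset\mathcal B_{\delta/2}$ on which (3.7) holds and $\|G\|<\min\{1,\delta_1\}$. Countably many of these balls cover all such saddles. It thus suffices to show that each event $\mathcal A=\{x_k\in\mathcal V\text{ for all }k\ge l\}$ is null.

We first show that $\|G_k\|\le R\beta_k$ infinitely often on $\mathcal A$, for a suitable constant $R$. The argument adapts the finite length argument of [1]. Let $\chi(t)=\operatorname{sgn}(t)|t|^q$. By homogeneity,

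$$\chi(t+s)-\chi(t)\asymp s(|t|+s)^{q-1}\qquad(t\in\mathbb R,\ s>0).$$

Suppose that $x_k\in\mathcal V$ and $\|G_k\|>R\beta_k$. Put

$$D_k=\psi_k-\psi(x_*),\quad s=\kappa_0\|G_k\|^2,\quad Y=\frac{L_\psi\|u_k\|^2}{\kappa_0R^2},\quad\sigma=s(|D_k-s|+s)^{q-1}.$$

By (3.2), $D_{k+1}\le D_k-s+sY$. Apply the estimate for $\chi$ twice at $t=D_k-s$, using $|t|+sY\ge\min\{1,Y\}(|t|+s)$. This gives

$$\chi(D_{k+1})\le\chi(D_k)-\kappa\sigma+C(Y+Y^q)\sigma,$$

with constants independent of $R$. For large $R$, it follows that $\mathbb E_k\chi(D_{k+1})\le\chi(D_k)-\kappa\sigma/2$. Also, (3.7) and $\|G_k\|\le1$ give $(|D_k|+2s)^{1-q}\le C\|G_k\|$. Hence $\sigma\ge\kappa\|G_k\|\ge\kappa\beta_k$.

The process $\chi(D_k)$ is bounded and $\sum\beta_k=\infty$. By optional stopping, the conditions $x_k\in\mathcal V$ and $\|G_k\|>R\beta_k$ almost surely cannot both persist from any given iteration onward. This proves the claim.

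Proposition 3.4 now shows that, almost surely on $\mathcal A$, $\mathbb P_k(\mathcal A)\le1-p$ infinitely often. By Lévy's zero–one law, $\mathbb P_k(\mathcal A)\to1$ almost surely on $\mathcal A$. Therefore $\mathbb P(\mathcal A)=0$. ∎

The number $r$ in (a) and (b) cannot be replaced by $r-1$. For $r\ge2$, take

$$c(\xi,y)=\big(1+\tfrac12\|\xi\|^2-\tfrac12\|y\|^2,\ \|\xi\|^2y\big),\qquad(\xi,y)\in\mathbb R^2\times\mathbb R^{r-1}.$$

The origin is a nondegenerate saddle with corank $r$ and index $r-1$. Near the origin, the iteration with Cauchy steps preserves the set $\{y=0,\ \xi\ne0\}$, whatever the noise. If $x_0$ lies in this set and $\|x_0\|$ and $\sum\beta_k^2$ are small, then (3.2) shows that $x_k\to0$ with positive probability.

Such examples are exceptional. Call $c$ *regular* if, at every infeasible stationary point, $r=1$, $B$ is nonsingular, and no eigenvector of $B$ is orthogonal to $N$.

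**Lemma 3.6.** If $c\in C^3$, then $c+\tilde c$ is regular for Lebesgue almost every polynomial map $\tilde c$ of degree at most two.

*Proof.* Let $\mathcal J$ be the space of 2-jets $(c,J,Q_1,\dots,Q_m)$. The jets with $c\ne0$ and $J^Tc=0$ form a semialgebraic manifold $\mathcal Z$ of codimension $n$. Those that violate regularity form a semialgebraic subset $\mathcal Z'$.

This subset has empty interior in $\mathcal Z$. Indeed, we can perturb $J$ to have rank $m-1$ while keeping $J^Tc=0$. We can then perturb the $Q_i$ so that $B=J^TJ+\sum c_iQ_i$ has simple nonzero eigenvalues and no eigenvector orthogonal to $N\neq\{0\}$. Hence $\dim\mathcal Z'\le\dim\mathcal J-n-1$.

For each $x$ and each jet, exactly one $\tilde c$ gives $c+\tilde c$ that jet at $x$, and this $\tilde c$ is a $C^1$ function of the pair. The exceptional maps $\tilde c$ thus form a $C^1$ image of $\mathbb R^n\times\mathcal Z'$ in a space of dimension $\dim\mathcal J$. This image is null. ∎

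**Corollary 3.7.** In the setting of Theorem 3.5, let $c$ be regular, let each $v_k$ be the Cauchy step, and let $\sum\beta_k^2<\infty$. Almost surely, if $\{x_k\}$ is bounded, then either $\|c_k\|\to0$ or $x_k$ converges to a strict local minimizer of $\|c\|$.

*Proof.* Almost surely $\sum\beta_k^2\|u_k\|^2<\infty$. By (3.2), $\psi_k$ converges, $G_k\to0$ and $x_{k+1}-x_k\to0$. The limit set of a bounded run is therefore connected. If $\lim\psi_k>0$, it consists of isolated stationary points, so it is a single point. By regularity, this point is a strict local minimizer or an exposed saddle of type (b). Theorem 3.5 excludes the latter. ∎

The proof uses regularity only at the limit points of the run, so modifying $c$ far away is harmless.

### 3.3. Case II: Full support and a strict saddle condition

We now take $\beta_k=\beta=\eta/\sqrt K$ with fixed $\eta>0$, as in [13]. There, the $\mathcal O(\epsilon_c^{-1})$ bound requires a uniform LICQ at all iterates. We require it only on the feasible set.

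**Theorem 3.8.** Let Assumption 2.4 and (3.1) hold. Let $\mathcal C=\{\psi\le\ell\}$ be compact and let $0\le\ell_0<\ell$. Suppose that $J$ has full row rank at every feasible point. Suppose also that every infeasible stationary point in $\mathcal C$ is an exposed saddle satisfying (3.7) with $q=\frac12$. Let $\hat k$ be drawn uniformly from $\{0,\dots,K-1\}$. Then there is $C$ such that, for all large $K$, all $x_0$ with $\psi(x_0)\le\ell_0$ and all $\epsilon_c>0$,

$$\mathbb P(\|c_{\hat k}\|>\epsilon_c)\le\frac{C(\epsilon_c^{-1}+\log K)}K,\qquad\mathbb E\|P_{\hat k}\nabla f_{\hat k}\|^2\le\frac C{\sqrt K}.$$

*Proof.* For small $\ell_1>0$, there is $\sigma_J>0$ such that $\|G\|\ge\sigma_J\|c\|$ on $\mathcal N=\{\psi\le\ell_1\}$. The infeasible stationary points in $\mathcal C$ thus form a compact set $S$. By (3.7), $\psi$ is locally constant on $S$, so $\psi(S)$ is finite. Let $\Delta(t)$ be the distance from $t$ to $\psi(S)\cup\{0\}$. By compactness,

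$$\Delta(\psi(x))\le C\|G(x)\|^2\qquad(x\in\mathcal C).\tag{3.8}$$

*Step 1: confinement.* Let $\mathcal G$ be the event that $L_\psi\beta^2\|u_k\|^2\le\varepsilon_0$ for all $k<K$. The fourth moment bound gives $\mathbb P(\mathcal G^c)=\mathcal O(K\beta^4)=\mathcal O(1/K)$.

Fix $\ell'<\ell$ with $\Delta(\ell')>0$. For small $\varepsilon_0$, (3.8) gives $\kappa_0\|G\|^2\ge\varepsilon_0$ wherever $\ell'-\varepsilon_0\le\psi\le\ell'$. By (3.2), the iterates cannot leave $\{\psi\le\ell'\}$ on $\mathcal G$. Apply this to $\ell'=\ell_1$ and to some $\ell'\in[\ell_0,\ell)$. On $\mathcal G$, the iterates stay in $\mathcal C$ and never leave $\mathcal N$ after entering it.

*Step 2: time spent outside $\mathcal N$.* Call an index $k<K$ with $x_k\in\mathcal C\setminus\mathcal N$ *slow* if $\|G_k\|\le R\beta$, and *fast* otherwise. Define

$$\chi_1(t)=\int_0^t\frac{ds}{\Delta(s)+R^2\beta^2}.$$

This function is $\mathcal O(\log K)$ on the range of $\psi$. Since $\Delta$ is 1-Lipschitz, (3.8) gives $\Delta\le C\|G_k\|^2$ on $[\psi_k-\kappa_0\|G_k\|^2,\psi_k]$. At a fast index, (3.2) therefore yields

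$$\mathbb E_k\chi_1(\psi_{k+1})\le\chi_1(\psi_k)-\kappa+C/R^2,$$

with constants independent of $R$. Fix $R$ with $C/R^2\le\kappa/2$. Then every maximal block of consecutive fast indices has conditional expected length $\mathcal O(\log K)$.

Cover $S$ by finitely many of the balls $\mathcal B_{\delta/2}$ of Proposition 3.4, and take the least of their constants $p$ and $\delta_1$. For large $K$, every slow iterate lies in one of these balls. Continue the algorithm to iteration $2K$. With conditional probability at least $p$, a slow index is followed by an escape that ends at some $i<2K$ with $\|G_i\|\ge\delta_1$. Distinct slow indices have distinct endpoints, since $\|G\|>R\beta$ during an escape. By (3.2),

$$p\,\delta_1^2\,\mathbb E[\#\text{ slow indices}]\le\mathbb E\sum_{i<2K}\|G_i\|^2=\mathcal O(1).$$

On $\mathcal G$, a fast block starts at $0$ or just after a slow index. The expected number of blocks is thus $\mathcal O(1)$. We conclude that

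$$\mathbb E\,\#\{k<K:x_k\notin\mathcal N\}=\mathcal O(\log K),\qquad\mathbb E\,\#\{k<K:x_k\notin\mathcal C\}=\mathcal O(1).\tag{3.9}$$

*Step 3: total length of the normal steps.* The function $\chi_2(t)=\int_0^t\Delta(s)^{-1/2}ds$ is Hölder continuous with exponent $\frac12$. As in Step 2, for $x_k\in\mathcal C$,

$$\chi_2(\psi_{k+1})\le\chi_2(\psi_k)-\kappa\|G_k\|+C\beta\|u_k\|.\tag{3.10}$$

For $x_k\in\mathcal N$, convexity of the norm and (2.1) give

$$\|c_{k+1}\|\le\|c_k\|-\nu\kappa_v\sigma_J\|G_k\|+C\|G_k\|^2+C\beta^2\|u_k\|^2.$$

We may assume that $\ell_1$ was chosen so small that the third term is at most half the second in absolute value, and that $\chi_2(s^2/2)=\sqrt2\,s$ for $0\le s\le2\sqrt{2\ell_1}$. Also, $\chi_2(s^2/2)\le Cs$ for all $s\ge0$. Hence, on $\mathcal N$, the last term of (3.10) can be replaced by $C\beta^2\|u_k\|^2$.

Outside $\mathcal C$, both $\|G_k\|$ and the change in $\chi_2$ are bounded. Summing and using (3.9), we find

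$$\mathbb E\sum_{k<K}\|G_k\|=\mathcal O(1+K\beta^2+\beta\log K)=\mathcal O(1).\tag{3.11}$$

Since $\|c_k\|\le\|G_k\|/\sigma_J$ on $\mathcal N$, the first claim follows from (3.9), (3.11) and Markov's inequality.

Finally, (2.3) gives $\nabla f_k^T\mathbb E_ku_k\le-\kappa_H^{-1}\|P_k\nabla f_k\|^2+C\|G_k\|$. As $|\alpha_k-\nu|\le\theta\beta$,

$$\mathbb E_kf_{k+1}\le f_k-\nu\beta\kappa_H^{-1}\|P_k\nabla f_k\|^2+C\|G_k\|+C\beta^2.$$

Summing and applying (3.11) proves the second claim. ∎

Thus $K=\mathcal O(\epsilon_c^{-1}+\epsilon_L^{-4})$ iterations suffice for any fixed success probability, with no assumption on a merit parameter.

An example is the orthogonality constraint $c(X)=X^TX-I$, viewed as a map from $\mathbb R^{d\times s}$ to symmetric matrices, with $d>s$. At an infeasible stationary point, $X$ has $j\ge1$ singular values equal to zero and the others equal to one. The corank is $j(j+1)/2$. The directions that map $\ker X$ into $\ker X^T$ and vanish on $(\ker X)^\perp$ lie in $N$ and have negative curvature. They form a space of dimension $j(d-s+j)>r$. Writing $\psi$ and $\|G\|^2$ in terms of singular values gives (3.7) with $q=\frac12$. So the theorem applies even with $X_0=0$.

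### 3.4. Case III: Bounded noise

For unconstrained problems, bounded noise that excites every direction suffices for saddle avoidance [14]. Here it does not, because the tangential step can stabilize an oscillation across the saddle.

**Theorem 3.9.** Let $c(\xi)=1+\xi_1\xi_2$ and use Cauchy normal steps. For every sufficiently small $\nu$, there are a linear objective $f$, a constant matrix $H_k=H\succ0$ and $\varepsilon>0$ with the following property. If (3.1) holds and

$$\beta_0\le\varepsilon,\qquad\beta_{k+1}\ge(1-\varepsilon)\beta_k,\qquad\|e_k\|\le\varepsilon\quad\text{for all }k,$$

then $\|x_k\|=\mathcal O(\beta_k)$ on every run started in a certain nonempty open set. The same holds, relative to the perturbed saddle, for all $(f,c)$ in a $C^1\times C^2$ neighborhood.

*Proof.* Put $a=\nu\omega$ and $\lambda=a/18$, and choose

$$\nabla f=\begin{pmatrix}207\\63/\lambda\end{pmatrix},\qquad H=\begin{pmatrix}78&35/(2\lambda)\\35/(2\lambda)&5/\lambda^2\end{pmatrix}\succ0.$$

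Write $x_k=\nu\beta_k(y_k,\lambda z_k)$ and $t=z/y$. Near the origin, $v_k=-\omega G_k$, and the null space is spanned by $(1,-\lambda t)$. Up to an error that is $\mathcal O(\varepsilon)$ on compact subsets of $\{y\ne0\}$, the iteration for $(y_k,z_k)$ is the map

$$F_a(y,z)=\Big(y-U(t)-\frac{a^2}{18}z,\ \ z+tU(t)-18y\Big),\qquad U(t)=\frac{207-63t}{5t^2-35t+78}.$$

We have $U(1)=3$, $U(7)=-3$, $U'(1)=\frac14$ and $U'(7)=\frac7{13}$. Hence $F_0$ exchanges $(1,1)$ and $(-2,-14)$, and

$$DF_0(1,1)=\frac14\begin{pmatrix}5&-1\\-85&17\end{pmatrix},\qquad DF_0(-2,-14)=\frac1{26}\begin{pmatrix}-23&7\\-398&16\end{pmatrix}.$$

The product of these matrices has eigenvalues $0$ and $-5/13$. So $F_0\circ F_0$ maps some small closed ellipse $E$ about $(1,1)$ into its interior, and $E\cup F_0(E)$ avoids $\{y=0\}$.

This property survives uniformly small perturbations of each of the two steps. Fix $a$ small, and then $\varepsilon$ small. If $(y_0,z_0)\in E$, then $(y_{2k},z_{2k})\in E$ for all $k$, and the odd iterates are bounded too.

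A small perturbation of $(f,c)$ moves the nondegenerate saddle slightly. In coordinates centered at the new saddle, it changes the rescaled iteration by a uniformly small amount, so the same argument applies. ∎

## 4. The Single-Stepsize Version of the Algorithm

We now set $\beta_k=1$, which gives the direction used in [3]. Let $\{a_k\}\subset(0,1]$ be deterministic and let

$$\alpha_k\in[a_k,\,a_k+\theta a_k^2],\qquad A_k:=\sum_{j<k}a_j.\tag{4.1}$$

Throughout this section, $m=1$, $c\in C^3$, $H_k=I$, and the normal subproblem is solved exactly. Near an infeasible stationary point $J$ is small, so $v_k=-\omega G_k$ and

$$x_{k+1}=x_k-\alpha_k(\omega G_k+P_kg_k).\tag{4.2}$$

Call an infeasible stationary point $x_*$ a *funnel* if $B$ has one positive and $n-1$ negative eigenvalues, and $g_*=\nabla f(x_*)$ satisfies $g_*^TB^{-1}g_*>0$. These conditions are open. Define

$$\mu=\frac{\omega\|g_*\|^2}{g_*^TB^{-1}g_*},\qquad\Sigma_K=\sum_{k<K}a_k^2e^{2\mu A_k}.$$

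The origin in (1.2) is a funnel with $\mu=\omega$.

Just above the saddle value, the level sets of $\psi$ resemble two-sheeted hyperboloids, and $f$ has a minimizer on one of the sheets. The tangential step holds the iterate near that minimizer, while the normal step moves the sheet toward the saddle. The series $\Sigma_\infty$ measures whether the noise can disrupt this motion.

Translate so that $x_*=0$, and put

$$D=\omega(\psi-\psi(0)),\quad Q=\omega B,\quad\gamma=g_*^TQ^{-1}g_*,\quad h=g_*^Tx,\quad\rho=\|x\|,\quad\vartheta=\|P(x)g_*\|.$$

Then $\mu=\|g_*\|^2/\gamma$, and $\|\nabla D\|\asymp\rho$ near the origin.

**Lemma 4.1.** At a funnel, $Q$ is negative definite on $g_*^\perp$, and near the origin

$$\|\nabla D\|^2=2\mu D+\mathcal O((\vartheta+\rho)\rho^2),\qquad g_*^T\nabla D=\mu h+\mathcal O((\vartheta+\rho)\rho).\tag{4.3}$$

At nearby points with $h>0$ and $D>0$, we have $h\asymp\rho$ and $\Phi:=\log\big(h^2/(2\gamma D)\big)\ge-1$.

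*Proof.* Write $x=(h/\gamma)Q^{-1}g_*+y$ with $y\perp g_*$. Then $x^TQx=h^2/\gamma+y^TQy$, and the first claim follows from the inertia of $Q$. The last claim follows from $2D=h^2/\gamma+y^TQy+\mathcal O(\rho^3)$.

The sine of the angle between $\nabla D$ and $g_*$ is $\vartheta/\|g_*\|$. So $\nabla D=tg_*+\mathcal O(\vartheta\rho)$ for some $t=\mathcal O(\rho)$. Since $\nabla D=Qx+\mathcal O(\rho^2)$, we get $x=tQ^{-1}g_*+\mathcal O((\vartheta+\rho)\rho)$. Up to the stated errors, $\|\nabla D\|^2$, $2D$, $g_*^T\nabla D$ and $h$ therefore equal $t^2\|g_*\|^2$, $t^2\gamma$, $t\|g_*\|^2$ and $t\gamma$. This proves (4.3). ∎

**Theorem 4.2.** Let $x_*$ be a funnel. There are a constant $C$ and a nonempty open set $\mathcal U$, both independent of $\{a_k\}$, with the following property. For $x_0\in\mathcal U$ and $K\in\mathbb N\cup\{\infty\}$, with probability at least $1-C\Sigma_K/\|x_0-x_*\|^2$,

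$$\|x_k-x_*\|\asymp\|x_0-x_*\|\,e^{-\mu A_k}\qquad\text{for all finite }k\le K.$$

*Proof.* For small $\delta_0$ and a much smaller $\delta'$, let

$$\mathcal K=\{\rho<\delta_0,\ h>0,\ D>0,\ \Phi\le3\},\qquad\mathcal U=\{\rho<\delta',\ h>0,\ D>0,\ \Phi<1\}.$$

The set $\mathcal U$ contains $tQ^{-1}g_*$ for small $t>0$. On $\mathcal K$ we have $h\asymp\rho$ and $D\asymp\rho^2$.

*One step.* Let $x_k\in\mathcal K$ and $\varepsilon_k=a_k(1+\|g_k\|)/\rho_k$. The step has length $\mathcal O(\varepsilon_k\rho_k)$. Suppose that $\varepsilon_k\le\varepsilon_*$, a small constant. Then $\rho$, $h$ and $D$ change by at most a factor of two along the step. There, $\log h$ and $\log D$ have gradients $\mathcal O(\rho_k^{-1})$ and Hessians $\mathcal O(\rho_k^{-2})$. Replacing $\alpha_k$ by $a_k$ in their expansions costs $\mathcal O(a_k\varepsilon_k)=\mathcal O(\varepsilon_k^2)$.

We have $P_k\nabla D_k=0$ and $g_*^TP_kg_k=\vartheta_k^2+g_*^TP_ke_k+\mathcal O(\vartheta_k\rho_k)$. Put $m_k=-a_kg_*^TP_ke_k/h_k$. Then (4.2) and (4.3) give

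$$\log D_{k+1}=\log D_k-2\mu a_k+\mathcal O\big(a_k(\vartheta_k+\rho_k)+\varepsilon_k^2\big),\tag{4.4}$$

$$\log h_{k+1}=\log h_k-\mu a_k-a_k\vartheta_k^2/h_k+m_k+\mathcal O\big(a_k(\vartheta_k+\rho_k)+\varepsilon_k^2\big).$$

The terms in $\mu$ cancel in $\Phi$. Using $C\vartheta\le\vartheta^2/h+C^2h/4$, we obtain

$$\Phi_{k+1}\le\Phi_k-a_k\vartheta_k^2/h_k+2m_k+C(a_k\rho_k+\varepsilon_k^2).\tag{4.5}$$

*Stopping.* Let $T$ be the first $k$ at which $x_k\notin\mathcal K$ or $|\log(D_k/D_0)+2\mu A_k|>1$, and let $T'=\min\{T,K\}$. For $k<T$ we have $\rho_k\asymp\rho_0e^{-\mu A_k}$. Consequently,

$$\sum_{k<T'}a_k\rho_k\le C\rho_0,\qquad\mathbb E\sum_{k<T'}(\varepsilon_k^2+m_k^2)\le C\Sigma_K/\rho_0^2.$$

The $m_k$ are martingale differences. By the inequalities of Markov and Doob, outside an event of probability $C\Sigma_K/(\varepsilon_*\rho_0)^2$,

$$\sum_{k<T'}\varepsilon_k^2\le\varepsilon_*^2,\qquad\sup_{k\le T'}\Big|\sum_{j<k}m_j\Big|\le\tfrac12.$$

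Suppose that these bounds hold and that $T$ is finite with $T\le K$. Then $h_T>0$, $D_T>0$ and $\rho_T\le C\rho_0<\delta_0$. For small $\delta'$ and $\varepsilon_*$, summing (4.5) gives

$$\Phi_T+\sum_{k<T}a_k\vartheta_k^2/h_k\le2+C(\rho_0+\varepsilon_*^2)\le3.$$

Thus $x_T\in\mathcal K$. Since $\Phi_T\ge-1$, the sum is at most $4$, and Cauchy–Schwarz gives $\sum_{k<T}a_k\vartheta_k\le C\sqrt{\rho_0}$. Summing (4.4) now yields

$$|\log(D_T/D_0)+2\mu A_T|\le C(\sqrt{\rho_0}+\varepsilon_*^2)\le1.$$

This contradicts the definition of $T$. ∎

If $\Sigma_\infty$ is finite, discarding initial terms of $\{a_k\}$ makes it arbitrarily small. When also $\sum a_k=\infty$, the probability that $x_k\to x_*$ then approaches one. The same series governs the converse.

**Theorem 4.3.** Let $x_*$ be a funnel. Suppose that $\mathbb E_k[e_ke_k^T]\succeq\sigma_0^2I$ with $\sigma_0>0$, that $\sum a_k^2<\infty$, and that $|a_{k+1}-a_k|=\mathcal O(a_k^2)$. If $\Sigma_\infty=\infty$, then $\mathbb P(x_k\to x_*)=0$ for every $x_0$.

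*Proof.* Let $t_k=\sum_{j\ge k}a_j^2$. The stepsize conditions give $a_k=\mathcal O(t_k)$ and $\sum a_k=\infty$. If $Y_j$ is determined by iteration $j$ and $\mathbb E_jY_j^2\le C$, then $\sum_j(a_j^2/t_j)(Y_j-\mathbb E_jY_j)$ is an $L^2$-bounded martingale. It converges, and summation by parts gives

$$\sum_{j\ge k}a_j^2(Y_j-\mathbb E_jY_j)=o(t_k)\qquad\text{almost surely.}\tag{4.6}$$

Suppose that $x_k\to0$ with positive probability, and work on this event. We show that $\Sigma_\infty<\infty$.

*Step 1: the noise lowers the violation.* Consider the merit function $V_k=D_k+\Lambda a_kh_k$, with $\Lambda$ to be chosen. Taylor's theorem and (4.2) give

$$V_{k+1}-V_k=-a_k\|\nabla D_k\|^2+a_k^2X_k+o\big(a_k^2(1+\|g_k\|^2)\big),$$

where $X_k=\frac12g_k^TP_kQP_kg_k-\Lambda g_*^TP_kg_k$.

Let $P_*$ be the orthogonal projector onto $g_*^\perp$, so that $\|P_k-P_*\|=\vartheta_k/\|g_*\|$. By Lemma 4.1, $\operatorname{tr}(P_*QP_*\mathbb E_k[e_ke_k^T])\le-6\kappa_5$ for some $\kappa_5>0$. Hence, for large $\Lambda$,

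$$\mathbb E_kX_k\le-3\kappa_5+C\vartheta_k-(\Lambda-\|Q\|)\vartheta_k^2+o(1)\le-2\kappa_5+o(1).$$

Sum the increments of $V$ from $k$ to infinity, and apply (4.6) to $X_j$ and to $\|g_j\|^2$. Since $V_j\to0$ and $a_kh_k=o(t_k)$, for all $k$ beyond some $k_0$ we get

$$D_k\ge S_k:=\sum_{j\ge k}\big(a_j\|\nabla D_j\|^2+\kappa_5a_j^2\big)>0.$$

*Step 2: a series with random exponents.* Put $\mu_k=\|\nabla D_k\|^2/(2D_k)$. For large $k$, we have $\mu_k\ge\underline\mu$ for a deterministic $\underline\mu>0$, and (4.3) gives $\mu_k\ge\mu-C(\vartheta_k+\rho_k)$. From $D_k\ge S_k$,

$$0<S_{k+1}\le e^{-2\mu_ka_k}S_k-\kappa_5a_k^2.$$

Telescoping yields

$$S_k=\mathcal O(e^{-2\underline\mu A_k}),\qquad\sum_{k\ge k_0}a_k^2\exp\Big(2\sum_{j=k_0}^k\mu_ja_j\Big)<\infty.\tag{4.7}$$

It remains to prove that $\sum a_k(\vartheta_k+\rho_k)<\infty$, for then (4.7) gives $\Sigma_\infty<\infty$.

*Step 3: alignment.* Let $w_k=e^{\underline\mu A_k/4}$, and note that $\sum a_k/w_k<\infty$. The first bound in (4.7) and summation by parts give $\sum w_k^4(S_k-S_{k+1})<\infty$. Thus

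$$\sum w_k^4a_k\rho_k^2<\infty,\qquad\sum w_k^4a_k^2<\infty.$$

By Cauchy–Schwarz, $\sum w_ka_k\rho_k<\infty$. In particular, $\liminf w_k\rho_k=0$. The second series above is deterministic, so $\sum w_ka_kg_*^TP_ke_k$ and $\sum w_ka_k^2(1+\|g_k\|)$ converge almost surely.

By (4.2),

$$a_k\vartheta_k^2=h_k-h_{k+1}-a_kg_*^TP_ke_k+\mathcal O\big(a_k\rho_k+a_k^2(1+\|g_k\|)\big).$$

Moreover, $w_k(h_k-h_{k+1})=w_kh_k-w_{k+1}h_{k+1}+\mathcal O(w_{k+1}a_{k+1}\rho_{k+1})$. Multiply the display by $w_k$ and sum up to indices along which $w_k\rho_k\to0$. This gives $\sum w_ka_k\vartheta_k^2<\infty$, and Cauchy–Schwarz yields $\sum a_k\vartheta_k<\infty$. ∎

**Corollary 4.4.** Let $x_*$ be a funnel and fix $x_0\in\mathcal U$.

1. Let $a_k=a/(k+k_0)$. If $2\mu a<1$, then $x_k\to x_*$ with probability $1-\mathcal O(1/k_0)$. If $2\mu a\ge1$ and the noise is as in Theorem 4.3, this probability is zero.
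2. Let $a_k\equiv a$. Then the iterates come within $\epsilon$ of $x_*$ with probability $1-\mathcal O(a/\epsilon^2)$.

*Proof.* In the first case, $e^{A_k}\asymp(1+k/k_0)^a$. So $\Sigma_\infty=\mathcal O(1/k_0)$ if $2\mu a<1$, and $\Sigma_\infty=\infty$ otherwise. In the second case, $\Sigma_K\le ae^{2\mu aK}/(2\mu)$, and we take the least $K$ with $C\rho_0e^{-\mu aK}\le\epsilon$. ∎

The threshold in the first part resembles the one found by Pemantle [15] for one-sided attractors of urn processes. The second part shows that, as the stepsize decreases, an infeasibility test based on $\|J_k^Tc_k\|$ with a fixed tolerance is triggered at the saddle with probability tending to one.

**Remark 4.5.** Theorem 4.2 also covers the adaptive Algorithm 1 of [3] on problem (1.2). Take $H_k=I$, exact normal steps and $\|e_k\|\le\frac12$, and initialize its merit and ratio parameters at one. While both parameters equal one, its stepsizes satisfy (4.1), with $a_k$ proportional to its prescribed sequence [3, (22)]. By [3, (11)–(13), (17)–(18)], neither parameter changes at an iteration with $-g_k^Tv_k\ge\|v_k\|^2$. On $\mathcal K$ we have $\xi_1>|\xi_2|$, so for small $\delta_0$,

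$$-g_k^Tv_k\ge\big(2^{-1/2}-\tfrac12-\delta_0\big)\|v_k\|\ge\|v_k\|^2.$$

The proof of Theorem 4.2 uses (4.1) only before the exit from $\mathcal K$. Hence that algorithm can converge to the saddle without ever reducing its merit parameter.

## 5. Conclusion

Whether stochastic SQP can converge to a saddle of the constraint violation depends on its stepsizes. On (1.2) with Gaussian noise, take the sequence $a/(k+k_0)$ with $2\omega a<1$ and $k_0$ large. Applied to the whole step, it leads from an open set to the infeasible saddle with probability close to one. Applied to the tangential component alone, it does so with probability zero. The escape mechanism also carries the LICQ complexity bounds over to constraints with exposed saddles, and Theorem 3.9 shows that its assumption on the noise cannot be dropped.

The results have two limitations. The probability $p$ in Proposition 3.4 depends on the tails of the noise, so the constants in Theorem 3.8 can be large when the noise is small. The exact series criterion is proved only for funnels of a single constraint with $H_k=I$. A classification of all saddles for the single-stepsize method with several constraints remains open.

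## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

[2] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004.

[3] A. S. Berahas, F. E. Curtis, M. J. O'Neill, and D. P. Robinson, *A stochastic sequential quadratic optimization algorithm for nonlinear equality constrained optimization with rank-deficient Jacobians*, Math. Oper. Res., 49 (2024). Equation numbers refer to arXiv:2106.13015.

[4] O. Brandière and M. Duflo, *Les algorithmes stochastiques contournent-ils les pièges?*, Ann. Inst. H. Poincaré Probab. Statist., 32 (1996), pp. 395–427.

[5] R. H. Byrd, F. E. Curtis, and J. Nocedal, *Infeasibility detection and SQP methods for nonlinear optimization*, SIAM J. Optim., 20 (2010), pp. 2281–2299.

[6] R. H. Byrd, M. Marazzi, and J. Nocedal, *On the convergence of Newton iterations to non-stationary points*, Math. Program., 99 (2004), pp. 127–148.

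[7] D. Davis, D. Drusvyatskiy, and L. Jiang, *Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization*, arXiv:2108.11832.

[8] Y. Fang, S. Na, M. W. Mahoney, and M. Kolar, *Trust-region sequential quadratic programming for stochastic optimization with random models*, arXiv:2409.15734.

[9] R. Ge, F. Huang, C. Jin, and Y. Yuan, *Escaping from saddle points: online stochastic gradient for tensor decomposition*, COLT, 2015.

[10] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, *Gradient descent only converges to minimizers*, COLT, 2016.

[11] E. O. Omojokun, *Trust Region Algorithms for Optimization with Nonlinear Equality and Inequality Constraints*, PhD thesis, University of Colorado, 1989.

[12] M. J. O'Neill, *A two stepsize SQP method for nonlinear equality constrained stochastic optimization*, arXiv:2408.16656.

[13] M. J. O'Neill and A. Tang, *Complexity of an inexact stochastic SQP algorithm for equality constrained optimization*, arXiv:2604.14351.

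[14] R. Pemantle, *Nonconvergence to unstable points in urn models and stochastic approximations*, Ann. Probab., 18 (1990), pp. 698–712.

[15] R. Pemantle, *When are touchpoints limits for generalized Pólya urns?*, Proc. Amer. Math. Soc., 113 (1991), pp. 235–243.

[16] J. Qiu, B. Ma, A. Milzarek, and J. Zhang, *Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework*, arXiv:2608.03001.

[17] A. Wächter and L. T. Biegler, *Failure of global convergence for a class of interior point methods for nonlinear programming*, Math. Program., 88 (2000), pp. 565–574.
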